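\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\NE}{\mathcal{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Random Best Responses Converge in Networked Common Goods Games
with Differentiable Strictly Concave Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{networked common goods game}, agents divide fixed budgets
among the goods adjacent to them in a bipartite graph, and each agent
benefits from the totals that her goods receive. Tan introduced the game
and showed that Nash dynamics converge when each agent applies one
utility function to all of her goods. We remove this restriction: every
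edge may carry its own differentiable, strictly concave utility
function. Our results are the following.
\begin{itemize}
\item If the agents best respond one at a time in random order, then on
every network and from every initial state, almost surely the totals
converge to their unique equilibrium values and the allocations approach
the set of Nash equilibria. If the utilities have negative second
derivatives at the equilibrium totals, the allocations converge to a
single equilibrium, at a geometric rate that depends on the game.

\item This happens without a potential function. With quadratic
utilities, round-robin best responses can cycle forever. There are also
games in which every order needs exponentially many steps to approach
the equilibrium totals.

\item The global part of the proof extends to atomic splittable routing
on parallel links. For any numbers of users and links, and user-specific
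convex delays with positive continuous derivatives, some sequence of
best responses converges to the equilibrium from every state.
\end{itemize}
\end{abstract}

\section{Introduction}

Several donors each have a yearly sum to give away. Each supports a few
charities and cares about how well they are funded, whoever pays. From
time to time a donor looks at the current totals and redirects her
gifts. The donors disagree about where money is needed. One thinks that
the clinic can use large sums and the library only a little, and another
thinks the opposite.

Several researchers each divide their time among joint projects. A
project that is central to one collaborator is peripheral to another.
When one of them shifts her effort, the others compensate, and this
disturbs projects in which she takes no part.

Do such myopic adjustments lead to a Nash equilibrium? Tan~\cite{Tan}
posed this question when he introduced the networked common goods game
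(NCGG). He answered it for the subclass in which each agent values all
of her goods by the same function. In that subclass every best response
simply levels the totals, so all agents improve one potential. It leaves
out the disagreement in the two examples. Recent work suggests a
negative answer once disagreement is allowed: Ghosh~\cite{Ghosh} showed
that continuous-time best-response dynamics can fail to converge even
for quadratic utilities. We show that when agents revise one at a time
in random order, the answer is positive for all differentiable, strictly
concave utilities.

\medskip
\noindent{\bf The Model.}
Let $G=(P,A,E)$ be a bipartite graph with $n$ goods $i\in P$ and $m$
agents $j\in A$. Agent $j$ has a nonempty set $\Nb(j)$ of adjacent goods
and a budget $b_j>0$. Her \emph{allocation} is a vector
$x_j=(x_{ij})_{i\in P}\ge0$ that is supported on $\Nb(j)$ and sums to
$b_j$. She \emph{funds} good $i$ if $x_{ij}>0$. A \emph{state} $x$
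consists of one allocation per agent, and $X$ is the compact set of all
states. Good $i$ has a \emph{ground level} $\alpha_i\ge0$, and its
\emph{level} is
\[
\omega_i(x)=\alpha_i+\sum_j x_{ij}.
\]
Agent $j$ receives utility $\sum_{i\in\Nb(j)}U_{ij}(\omega_i(x))$.
Throughout, an NCGG is a game of this form in which every $U_{ij}$ is
continuous and strictly concave on $[0,\infty)$ and differentiable on
$(0,\infty)$. Tan's subclass is the case $U_{ij}=U_j$. A good with one
neighbor represents private consumption, so the model includes the
private provision of several public goods~\cite{BBV} with separable
utilities.

A \emph{schedule} is a sequence $\sigma(0),\sigma(1),\dots$ of agents.
Given an initial state $x^0$, the state $x^{t+1}$ arises from $x^t$ when
$\sigma(t)$ switches to her best response. For $q>0$, a schedule is
\emph{$q$-random} if at every step, conditionally on the past, each agent
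is chosen with probability at least $q$. Uniformly random choice is one
example. Another is an adversary who loses control to a uniformly random
choice with a small fixed probability at each step.

\medskip
\noindent{\bf Our Results.}
All Nash equilibria of an NCGG have the same vector $\omega^*$ of
levels. Our main result is the following.
\begin{itemize}
\item In every NCGG, from every initial state and under every $q$-random
schedule, almost surely $\omega(x^t)\to\omega^*$ and the distance from
$x^t$ to the set of equilibria tends to zero
(Theorem~\ref{thm:main}). If each $U''_{ij}(\omega_i^*)$ exists and is
negative, then $x^t$ converges to a single equilibrium, and its expected
distance from the limit decays geometrically (Theorem~\ref{thm:rate}).
\end{itemize}

The difficulty is to show that no closed set of states can trap the
dynamics away from equilibrium. We fix an equilibrium and measure how
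far the \emph{combined} allocation of a group of agents is from its
equilibrium value. Hold one group still and let the others settle among
themselves. Their combined error may be larger than that of the frozen
group. We prove, however, that some \emph{subgroup} of them has a
strictly smaller error, unless the levels are already right. That
subgroup is frozen next. The argument needs only monotone marginal
payoffs, and so it applies to other games.
\begin{itemize}
\item Consider atomic splittable routing on parallel links, with
user-specific convex delays that have positive continuous derivatives.
From every state some sequence of best responses converges to the
equilibrium (Theorem~\ref{thm:strict}), and a $q$-random schedule almost
surely comes arbitrarily close to it (Corollary~\ref{cor:hit}). The same
holds for the multimarket Cournot games with concave prices, strictly
convex costs and capacities described in Section~\ref{sec:single}. We do
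not claim almost sure convergence for these games.
\end{itemize}

Two examples with quadratic utilities show the limits of the main result.
\begin{itemize}
\item The random order cannot be replaced by round robin, which can have
an attracting cycle (Theorem~\ref{thm:cycle}).
\item The time to approach $\omega^*$ can be exponential in $m$ under
every schedule, even on a path (Theorem~\ref{thm:slow}).
\end{itemize}

\noindent{\bf Related Work.}
To our knowledge, global convergence for arbitrary numbers of agents and
goods was previously known only for special families of preferences. The
leveling dynamics of Tan's subclass also appear in Hajek's work on load
balancing~\cite{Hajek}. Brandt, Greger, Segal-Halevi and
Suksompong~\cite{BGSS} prove convergence for donors with Leontief
preferences by means of a potential.

The closest work is that of Ghosh~\cite{Ghosh} on continuous-time
dynamics. He proves global convergence for CES and Leontief preferences,
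and local convergence for smooth, strongly concave utilities (his result
8.13). He also gives the counterexample mentioned above (9.9). His
convergence proof uses a weighted maximum of excess funding over groups,
which decreases along trajectories. Our argument uses a minimum over
groups, which need not decrease along trajectories. His local analysis
rests on the fact that best responses near equilibrium avoid goods that
are strictly suboptimal at equilibrium. We use the same fact in
Lemma~\ref{lem:local}.

Milchtaich~\cite{Mil96} studied congestion games in which each player
places one indivisible unit and has her own payoff functions. He showed
that best responses can cycle, but that some sequence of them always
reaches an equilibrium. In a finite game this property, weak acyclicity,
makes random play converge~\cite{Young}; the time required is studied
in~\cite{AR}. Theorem~\ref{thm:reach} is a counterpart for divisible
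budgets, where one move can change many goods by different amounts.
Randomized dynamics with scalar actions have been studied in aggregative
games~\cite{DM} and in a different model of public goods on
networks~\cite{MD}.

Orda, Rom and Shimkin~\cite{ORS} proved uniqueness of equilibrium for
routing on parallel links, and convergence of best responses for two
users and two links. Brun, Prabhu and Seregina~\cite{BPS} treat two
users on any number of links, and any number of users with linear
delays. With user-specific delays, the continuous-time dynamics can fail
for three users and four links~\cite[9.2]{Ghosh}. The existence and
uniqueness statements below are not new. Lemma~\ref{lem:sign} is the
usual comparison of multipliers behind such uniqueness
results~\cite{ORS,Mil00}.

\section{The Problem of a Single Agent}\label{sec:single}

A best response is determined by the order of the agent's marginal
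payoffs, so we work with these directly. An \emph{allocation game} has a
graph, budgets and ground levels as above. For every edge it also has a
continuous function $g_{ij}:[0,\infty)^2\to\mathbb{R}$, such that
$g_{ij}(s,\omega)$ is nonincreasing in $s$ and strictly decreasing in
$\omega$. Put
\[
\lambda_j(x)=\max_{i\in\Nb(j)} g_{ij}\bigl(x_{ij},\omega_i(x)\bigr).
\]
Agent $j$ is \emph{settled} at $x$ if every good that she funds attains
this maximum. Whether she is settled depends only on her own allocation
and the levels. A \emph{Nash equilibrium} is a state at which everyone is
settled, and $\NE$ denotes the set of equilibria.

We call the game \emph{public} if no $g_{ij}$ depends on $s$, and
\emph{strict} if every $g_{ij}$ is strictly decreasing in $s$. In each of
the following examples, an agent's payoff is concave in her allocation,
and being settled is the first-order condition for a best response.

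\begin{itemize}
\item \emph{Common goods.} An NCGG is a public allocation game with
$g_{ij}=\arctan U'_{ij}(\omega)$. The arctangent serves only to
accommodate $U'_{ij}(0)=\infty$.

\item \emph{Routing on parallel links.} User $j$ splits a demand $b_j$
and pays $\sum_i x_{ij}c_{ij}(\omega_i)$. Each delay $c_{ij}$ is convex
and has a positive continuous derivative on $[0,\infty)$. This is a
strict allocation game with $g_{ij}=-c_{ij}(\omega)-s\,c'_{ij}(\omega)$.

\item \emph{Multimarket Cournot competition}~\cite{BGK}. Market $i$ has
a concave price function $\pi_i$ with a negative continuous derivative,
and $g_{ij}=\pi_i(\omega)+s\,\pi_i'(\omega)$. Firm $j$ has capacity $b_j$
and a strictly convex, continuously differentiable cost $C_j$ of total
output. She stores unused capacity in a private good of ground level
zero. There $s=\omega$, so the marginal payoff can be written as
$C_j'(b_j-(s+\omega)/2)$, where $C_j'$ is extended to a continuous,
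strictly increasing function on $\mathbb{R}$. This is again a strict
allocation game.
\end{itemize}

\begin{lemma}\label{lem:br}
For each state $x$ and agent $j$, there is exactly one state $B_jx$ that
agrees with $x$ on all other agents and at which $j$ is settled. The map
$B_j:X\to X$ is continuous.
\end{lemma}
\begin{proof}
Let $y_i=\omega_i(x)-x_{ij}$. The function $s\mapsto g_{ij}(s,y_i+s)$ is
continuous and strictly decreasing. Being settled is therefore the
optimality condition for maximizing the strictly concave function
\[
\xi\mapsto\sum_{i\in\Nb(j)}\int_0^{\xi_i}g_{ij}(s,y_i+s)\,ds
\]
over the allocations $\xi$ of $j$. This gives existence and uniqueness.
Being settled is a closed condition, so $B_j$ has a closed graph. Since
$X$ is compact, $B_j$ is continuous.
\end{proof}

\begin{lemma}\label{lem:sign}
Suppose that $j$ is settled at both $x$ and $x'$, and that
$x_{ij}<x'_{ij}$. If $\lambda_j(x)\le\lambda_j(x')$, then
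$\omega_i(x)\ge\omega_i(x')$. If $\lambda_j(x)<\lambda_j(x')$, then
$\omega_i(x)>\omega_i(x')$.
\end{lemma}
\begin{proof}
Since $j$ funds $i$ at $x'$,
\[
g_{ij}(x'_{ij},\omega_i(x))\le g_{ij}(x_{ij},\omega_i(x))
\le\lambda_j(x)\le\lambda_j(x')=g_{ij}(x'_{ij},\omega_i(x')).
\]
Both claims follow because $g_{ij}$ is strictly decreasing in its second
argument.
\end{proof}

\section{Nash Equilibrium}

This section applies to all allocation games. The map that replaces
every allocation by the best response to the current state is continuous
by Lemma~\ref{lem:br}, so Brouwer's theorem gives an equilibrium. Fix
one, $x^*$, and write $\omega^*=\omega(x^*)$ and
$\lambda_j^*=\lambda_j(x^*)$.

\subsection{Comparing Groups with an Equilibrium}

For a state $x$ and a group $S\subseteq A$, define the vectors
\[
d_S(x)=\sum_{j\in S}(x_j-x_j^*),\qquad z(x)=d_A(x)=\omega(x)-\omega^*
\]
in $\mathbb{R}^P$. We write $\|\cdot\|$ for the $\ell_1$ norm, and
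$v^+,v^-\ge0$ for the positive and negative parts of a vector $v$. The
coordinates of $d_S$ sum to zero, so
$\|d_S^+\|=\|d_S^-\|=\|d_S\|/2$.

The following lemma is the main step.

\begin{lemma}\label{lem:key}
Partition $A$ into sets $F$ and $R$ with $R\neq\emptyset$. Suppose that
every agent of $R$ is settled at $x$ and that $\omega(x)\ne\omega^*$.
Then some nonempty $S\subseteq R$ satisfies $\|d_S(x)\|<\|d_F(x)\|$.
\end{lemma}
\begin{proof}
We omit the argument $x$. The vector $z$ is nonzero and sums to zero, so
it has both positive and negative coordinates.

\smallskip\noindent{\sc Case I:} \emph{The set
$S=\{j\in R:\lambda_j<\lambda_j^*\}$ is nonempty.}
Let $Q=\{i:z_i>0\}$. Lemma~\ref{lem:sign}, applied to $(x,x^*)$ and to
$(x^*,x)$ respectively, gives
\begin{equation}\label{eq:signs}
x_{ij}\ge x^*_{ij}\quad(j\in S,\ i\notin Q),\qquad
x_{ij}\le x^*_{ij}\quad(j\in R\setminus S,\ i\in Q).
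\end{equation}
By the first inequality, all negative coordinates of $d_S$ lie in $Q$.
By the second, and since $z=d_F+d_S+d_{R\setminus S}$,
\begin{equation}\label{eq:Q}
-(d_S)_i\le(d_F)_i-z_i<(d_F)_i\qquad(i\in Q).
\end{equation}
If $d_S\ne0$, summing \eqref{eq:Q} over the negative coordinates of
$d_S$ gives $\|d_S^-\|<\|d_F^+\|$. If $d_S=0$, then \eqref{eq:Q} shows
that $d_F$ is positive on the nonempty set $Q$. Either way,
$\|d_S\|<\|d_F\|$.

\smallskip\noindent{\sc Case II:} \emph{The set
$S=\{j\in R:\lambda_j>\lambda_j^*\}$ is nonempty.}
Let $Q=\{i:z_i<0\}$. Lemma~\ref{lem:sign} now gives \eqref{eq:signs}
with both inequalities reversed. The argument of Case I applies to
$-d_S$, $-d_F$ and $-z$.

\smallskip\noindent{\sc Case III:} \emph{$\lambda_j=\lambda_j^*$ for all
$j\in R$.}
If $(d_R)_i<0$, some $j\in R$ has $x_{ij}<x^*_{ij}$, so $z_i\ge0$ by
Lemma~\ref{lem:sign}. Likewise, $(d_R)_i>0$ implies $z_i\le0$. Thus no
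coordinate has any cancellation in $d_F=z-d_R$, and
$\|d_F\|=\|z\|+\|d_R\|>\|d_R\|$. Take $S=R$.
\end{proof}

\begin{corollary}\label{cor:unique}
All equilibria of an allocation game have the levels $\omega^*$. A
strict allocation game has exactly one equilibrium.
\end{corollary}
\begin{proof}
The first claim is Lemma~\ref{lem:key} with $F=\emptyset$. Let $x$ be an
equilibrium of a strict game, and suppose $x_j\ne x_j^*$. Some good $i$
has $x_{ij}<x_{ij}^*$, whence
$\lambda_j(x)\ge g_{ij}(x_{ij},\omega_i^*)>g_{ij}(x^*_{ij},\omega_i^*)
=\lambda_j^*$. Exchanging $x$ and $x^*$ gives the opposite inequality, a
contradiction.
\end{proof}

\subsection{The Reachability of Nash Equilibrium}

Call a group \emph{proper} if it is neither empty nor all of $A$. An
\emph{$F$-completion} of a state $y$ is a state in which the agents of
$F$ have the same allocations as in $y$ and all other agents are
settled.

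\begin{lemma}\label{lem:min}
Let $m\ge2$ and let $Y\subseteq X$ be nonempty and compact. Call a pair
$(y,F)$ \emph{minimal} if it minimizes $\|d_F(y)\|$ over all $y\in Y$ and
proper groups $F$. Suppose that for every minimal pair $(y,F)$, the set
$Y$ contains an $F$-completion of $y$. Then $Y$ contains a Nash
equilibrium.
\end{lemma}
\begin{proof}
By compactness there is a minimal pair $(y,F)$. Let $R=A\setminus F$ and
let $y'\in Y$ be an $F$-completion of $y$. Then $d_F(y')=d_F(y)$. Every
nonempty subset of $R$ is proper, so Lemma~\ref{lem:key} and minimality
force $\omega(y')=\omega^*$.

It follows that $d_R(y')=-d_F(y')$, so $(y',R)$ is minimal too. Let
$y''\in Y$ be an $R$-completion of $y'$. The same reasoning gives
$\omega(y'')=\omega^*$.

The agents of $F$ are settled at $y''$ by definition. The agents of $R$
are settled at $y'$, and their allocations and the levels are the same
at $y''$ as at $y'$. Hence they are settled at $y''$, which is therefore
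an equilibrium.
\end{proof}

Let $\Reach(x)$ be the closure of the set of states
$B_{j_k}\cdots B_{j_1}x$, over all $k\ge0$ and all $j_1,\dots,j_k\in A$.

\begin{theorem}\label{thm:reach}
In every allocation game and for every state $x$, the set $\Reach(x)$
contains a Nash equilibrium.
\end{theorem}
\begin{proof}
We use induction on $m$. For $m=1$, one best response suffices. Let
$m\ge2$. The set $\Reach(x)$ is compact, and by continuity every $B_j$
maps it into itself.

Take $y\in\Reach(x)$ and a proper group $F$. Delete the agents of $F$
and add their contributions in $y$ to the ground levels. This gives an
allocation game with fewer agents, whose best responses are unchanged.
By induction, some $F$-completion of $y$ is a limit of states obtained
from $y$ by best responses of agents outside $F$. This completion lies in
$\Reach(x)$. Now apply Lemma~\ref{lem:min} to $Y=\Reach(x)$.
\end{proof}

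In a strict game the same argument can be carried out inside a small
ball around the equilibrium. This yields a single convergent sequence.
The proof is in the appendix.

\begin{theorem}\label{thm:strict}
In every strict allocation game and from every initial state, there is a
schedule under which $x^t$ converges to the unique Nash equilibrium.
\end{theorem}

\section{Nash Dynamics}

Compactness turns Theorem~\ref{thm:reach} into a statement about random
schedules.

\begin{corollary}\label{cor:hit}
For every allocation game and every relatively open $O\subseteq X$
containing $\NE$, there is an integer $N\ge1$ such that, for every
initial state and every $q$-random schedule,
\[
\Pr[\,x^t\notin O\text{ for all }t\le kN\,]\le(1-q^N)^k
\qquad(k=0,1,\dots).
\]
Moreover, $\liminf_t\operatorname{dist}(x^t,\NE)=0$ almost surely.
\end{corollary}
\begin{proof}
For each finite sequence of agents, the states that it maps into $O$
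form an open set. These sets cover $X$ by Theorem~\ref{thm:reach}, so
finitely many of them do. Let $N\ge1$ bound the lengths of the
corresponding sequences. Whatever the past, the schedule next follows a
sequence that takes the current state into $O$ with probability at least
$q^N$. This proves the bound. Applying it from every starting time, and
to a countable basis of neighborhoods of $\NE$, proves the last claim.
\end{proof}

\subsection{Almost Sure Convergence}

For the rest of this section the game is public, and we write
$g_{ij}(\omega)$. An edge $(i,j)$ is \emph{tight} if
$g_{ij}(\omega_i^*)=\lambda_j^*$ and \emph{slack} otherwise. We also call
$i$ a tight or slack good of $j$. Let $\beta_j(x)$ be the amount that $j$
places on her slack goods, and define
\[
e(x)=\|z(x)^+\|=\|z(x)^-\|,\qquad L(x)=e(x)+\sum_j\beta_j(x).
\]
We call $z_i^+$ the \emph{surplus} and $z_i^-$ the \emph{deficit} of good
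$i$. The function $L$ is continuous, convex and nonnegative. By
Corollary~\ref{cor:unique}, it vanishes exactly on $\NE$.

\begin{lemma}\label{lem:local}
In a public allocation game there is $\delta>0$ with the following
property. Let $L(x)\le\delta$, $x'=B_jx$, $z=z(x)$ and $z'=z(x')$. Then
$\beta_j(x')=0$ and $L(x')\le L(x)$. Moreover, the move is of one of two
types.
\begin{enumerate}
\item[(a)] $\lambda_j(x')\ge\lambda_j^*$. Every good that $j$ funds at
$x'$ has $z_i'\le0$, and no surplus increases.
\item[(b)] $\lambda_j(x')<\lambda_j^*$. Every tight good of $j$ has
$z_i'>0$. The deficit of a slack good $i$ of $j$ increases by at most
$x_{ij}$, and no other deficit increases.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $O$ be the set of states $x$ such that
$g_{ij}(\omega_i(B_jx))<\lambda_j(B_jx)$ for every slack edge $(i,j)$.
This set is open, and it contains $\NE$ because $B_j$ fixes each
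equilibrium. The function $L$ is positive on the compact set
$X\setminus O$. So we can choose $\delta>0$ such that $L(x)\le\delta$
implies $x\in O$. For such $x$ we have $\beta_j(x')=0$.

Suppose $\lambda_j(x')\ge\lambda_j^*$. A good that $j$ funds at $x'$
satisfies
$g_{ij}(\omega_i(x'))\ge\lambda_j^*\ge g_{ij}(\omega_i^*)$, so
$z_i'\le0$. Every other good has $z_i'\le z_i$. This is (a).

Suppose $\lambda_j(x')<\lambda_j^*$. A tight good of $j$ satisfies
$g_{ij}(\omega_i(x'))<\lambda_j^*=g_{ij}(\omega_i^*)$, so $z_i'>0$. A
slack good of $j$ loses exactly $x_{ij}$, and the goods outside $\Nb(j)$
are unchanged. This is (b).

Summing the surpluses in (a) and the deficits in (b) gives
$e(x')\le e(x)+\beta_j(x)$. Hence $L(x')\le L(x)$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider an NCGG, or more generally a public allocation game. For every
initial state and every $q$-random schedule, almost surely
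\[
\omega(x^t)\to\omega^*\qquad\text{and}\qquad
\operatorname{dist}(x^t,\NE)\to0 .
\]
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:hit}, almost surely $\liminf_tL(x^t)=0$. By
Lemma~\ref{lem:local}, $L(x^t)$ is nonincreasing once it is at most
$\delta$. Hence $L(x^t)\to0$. Both claims follow, since $X$ is compact
and $L$ is continuous with zero set $\NE$.
\end{proof}

The theorem remains true if agent $j$ moves only a fixed fraction
$\tau_j\in(0,1]$ of the way to her best response. Repeating her partial
move from $x$ converges to $B_jx$. So the closure of the states reachable
by partial moves is invariant under each $B_j$, and
Corollary~\ref{cor:hit} carries over. Since $L$ is convex, partial moves
do not increase it on $\{L\le\delta\}$.

\subsection{The Rate of Convergence}

Call a public game \emph{regular} if each $g_{ij}$ has a finite negative
derivative at $\omega_i^*$, one-sided if $\omega_i^*=0$. An NCGG is
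regular if each $U''_{ij}(\omega_i^*)$ exists and is negative. In a
regular game we decrease $\delta$, and choose $\mu>0$ and $\kappa\ge1$,
so that on every tight edge
\begin{equation}\label{eq:reg}
\mu|\omega-\omega_i^*|\le|g_{ij}(\omega)-\lambda_j^*|
\le\kappa\mu|\omega-\omega_i^*|
\qquad\text{whenever }|\omega-\omega_i^*|\le\delta .
\end{equation}
Put $\theta=1/(4n\kappa)$ and $c=\theta^m/(|E|+n)$.

\begin{lemma}\label{lem:contract}
In a regular public game, if $L(x)\le\delta$, then some sequence of at
most $2m$ best responses leads from $x$ to a state where
$L\le(1-c)L(x)$.
\end{lemma}
\begin{proof}
Let each agent move once, reaching a state $y$. By
Lemma~\ref{lem:local}, no slack edge is used at $y$ or at any later
state. From then on $L=e$, this quantity does not increase, and a move
of type (b) increases no deficit. We may assume $e(y)>0$.

Regard $y-x^*$ as a flow. It sends $y_{ij}-x^*_{ij}$ from good $i$ to
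agent $j$ when this number is positive, and $x^*_{ij}-y_{ij}$ from $j$ to
$i$ otherwise. The flow is conserved at agents and has net outflow
$z_i(y)$ at good $i$. It decomposes into cycles and at most $|E|+n$
simple paths from goods with a surplus to goods with a deficit. The
paths have total value $e(y)$. So some path
\[
i_0,\ j_1,\ i_1,\ \dots,\ j_r,\ i_r\qquad(r\le m)
\]
has value $\eta\ge e(y)/(|E|+n)$. In particular, $z_{i_0}(y)\ge\eta$ and
$z_{i_r}(y)\le-\eta$. Agent $j_s$ holds at least $\eta$ on $i_{s-1}$
until she moves. The edge $(i_s,j_s)$ is tight, because $x^*$ uses it.

Let $j_1,\dots,j_r$ move in this order. It suffices to show that $e$
falls by at least $\theta^m\eta$. Suppose that it falls by less. We show
by induction on $s$ that the move of $j_s$ is of type (b) and leaves a
surplus of at least $\theta^s\eta$ on $i_s$.

Write $j=j_s$, $a=i_{s-1}$ and $h=\theta^{s-1}\eta$. Let $z$ and $z'$ be
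the deviations before and after the move, and let $\lambda'$ be the
value of $\lambda_j$ after it. We know that $z_a\ge h$ and that $j$
holds at least $h$ on $a$.

If the move were of type (a), then either $z'_a\le0$ or $j$ would have
withdrawn everything from $a$. Either way the surplus of $a$, and hence
$e$, would fall by at least $h\ge\theta^m\eta$. So the move is of type
(b). It erases the deficits of all tight goods of $j$ and increases no
deficit. Therefore each tight good $k$ of $j$ had
\[
z_k>-\theta^m\eta\ge-\frac{h}{4n}.
\]
If $j$ withdraws less than $h/2$ from $a$, she still funds $a$, and
$z_a'\ge h/2$. Otherwise she adds at least $h/(2n)$ to some good, which
must be tight. In both cases she ends up funding a tight good $k$ with
$z_k'\ge h/(4n)$. Since $z'_{i_s}>0$, two uses of \eqref{eq:reg} give
\[
\kappa\mu\,z'_{i_s}\ \ge\
\lambda_j^*-g_{i_sj}(\omega^*_{i_s}+z'_{i_s})\ \ge\
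\lambda_j^*-\lambda'\ =\
\lambda_j^*-g_{kj}(\omega_k^*+z_k')\ \ge\ \frac{\mu h}{4n}.
\]
Thus $z'_{i_s}\ge\theta h$, which completes the induction.

All $r$ moves are of type (b), so no deficit has increased. The deficit
of $i_r$, which was at least $\eta$, has disappeared. Hence $e$ has
fallen by at least $\eta$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:rate}
For every regular public allocation game and every $q\in(0,1/m]$, there
are $C<\infty$ and $\rho<1$ such that the following holds. For every
initial state and every $q$-random schedule, $x^t$ converges almost
surely to a Nash equilibrium $x^\infty$, and
$\Ex\|x^t-x^\infty\|\le C\rho^t$ for all $t$.
\end{theorem}
\begin{proof}
Take $N$ from Corollary~\ref{cor:hit} for $O=\{L<\delta\}$, and let
$s=\lfloor t/2\rfloor$. The dynamics never leave $O$, so
$\Pr[x^s\notin O]\le(1-q^N)^{\lfloor s/N\rfloor}$. Inside $O$, no step
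increases $L$. By Lemma~\ref{lem:contract}, each block of $2m$ steps
multiplies $L$ by at most $1-c$ with conditional probability at least
$q^{2m}$. Therefore
\[
\Ex L(x^t)\le(\max_XL)\,(1-q^N)^{\lfloor s/N\rfloor}
+\delta\,(1-cq^{2m})^{\lfloor s/(2m)\rfloor},
\]
which decays geometrically in $t$. Only one agent moves at a time, so
\[
\|x^{t+1}-x^t\|=\|z(x^{t+1})-z(x^t)\|\le2L(x^{t+1})+2L(x^t).
\]
Hence $\Ex\sum_{k\ge t}\|x^{k+1}-x^k\|\le C\rho^t$ for suitable $C$ and
$\rho<1$. This gives almost sure convergence and the stated bound. The
limit is an equilibrium by Theorem~\ref{thm:main}.
\end{proof}

\section{Cycles and Slow Convergence}

In both examples of this section, budgets are equal to one, and the
utilities are quadratic and increasing on the range of feasible levels.

\begin{theorem}\label{thm:cycle}
There is an NCGG with five goods, twenty agents, quadratic utilities and
a unique Nash equilibrium in which round-robin best responses enter a
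nontrivial cycle from a nonempty open set of initial states. In
particular, no function on $X$ strictly increases with every best
response that changes the state.
\end{theorem}
\begin{proof}
The goods are the residues modulo $5$, with ground level zero. Agent
$j\in\{0,\dots,19\}$ has \emph{first} good $j$ and \emph{second} good
$j+1$, modulo $5$. Her marginal utility on the second good is
$30-\omega$. On the first it is $43-5\omega$ if $j$ is even, and
$49-5\omega$ if $j$ is odd. No level exceeds $8$.

If the even agents fund only their second goods and the odd agents only
their first goods, all levels equal $4$. Every agent then strictly
prefers the good that she funds. By Corollary~\ref{cor:unique}, this is
the only equilibrium.

For $t\in\mathbb{Z}$, let $u_t=1$ if $t\equiv0,1,2\pmod6$, and $u_t=0$
otherwise. Initially agent $j$ places $u_{j-20}$ on her second good. Let
$\sigma(t)=t\bmod20$. We claim that the agent who moves at step $t$
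places $u_t$ on her second good.

Assume this for the earlier steps, and consider the state that results
if she does so. The current allocations are then given by
$u_{t-19},\dots,u_t$. Since $u$ has period $6$, the levels of her first
and second goods are
\begin{align*}
\sum_{k=0}^3(1-u_{t-5k})+\sum_{k=0}^3u_{t-1-5k}
&=4+u_{t-1}-u_{t+3},\\
\sum_{k=0}^3u_{t-5k}+\sum_{k=0}^3(1-u_{t-4-5k})
&=4+u_t+u_{t+1}-u_{t+4}-u_{t+5}.
\end{align*}
Her index has the parity of $t$, so we obtain the following values.
\[
\begin{array}{l|rrrrrr}
t\bmod6&0&1&2&3&4&5\\\hline
u_t&1&1&1&0&0&0\\
\text{level of the first good}&4&5&5&4&3&3\\
\text{level of the second good}&6&5&3&2&3&5\\
\text{marginal utility of the first good}&23&24&18&29&28&34\\
\text{marginal utility of the second good}&24&25&27&28&27&25
\end{array}
\]
In each column, the good that she funds has the strictly larger marginal
utility. So she is settled, and the claim follows from
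Lemma~\ref{lem:br}.

The play repeats every $60$ steps, and after each step some level
differs from $4$ by at least one. Because the inequalities are strict,
the same moves are best responses from any sufficiently close initial
state. Such a trajectory joins the cycle after $20$ steps.
\end{proof}

\begin{theorem}\label{thm:slow}
For every $r\ge2$ there is an NCGG on a path with $2r$ agents, with all
$U''_{ij}\in\{-1,-2\}$, and an initial state such that every schedule has
$\|\omega(x^t)-\omega^*\|\ge1/2$ for all $t\le2^{r-2}$.
\end{theorem}
\begin{proof}
The goods are $-r,\dots,r$, with one agent between each consecutive
pair. The two end goods have ground level $1/2$, and the others have
ground level zero. Each agent has marginal utility $5-2\omega$ on her
good nearer to $0$, and $4-\omega$ on her other good. Splitting all
budgets evenly is an equilibrium, with $\omega_i^*=1$ for all $i$.

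Put $v_i=2^{-|i|}z_i$. Each agent prefers the one of her goods with the
smaller value of $v$. Her best response moves resource to that good
until the two values agree or she has nothing left to move. Hence
$\max_i|v_i|$ never increases.

Start with every budget on the agent's right-hand good. Then $z_r=1/2$,
$z_{-r}=-1/2$, and all other $z_i$ vanish. So $|z_0|=|v_0|\le2^{-r-1}$ at
all times, and each move of the agent between goods $0$ and $1$ shifts at
most $2^{-r}$. Only her moves change $\sum_{i\ge1}z_i$, which starts at
$1/2$. For $t\le2^{r-2}$ this sum is at least $1/4$, and so
$\|z\|\ge1/2$.
\end{proof}

Theorem~\ref{thm:slow} concerns the distance to the equilibrium levels.
We do not know whether polynomially many well-chosen best responses
always lead to a state in which no agent can gain much. Our convergence
proof also does not cover utilities with kinks or indivisible resources,
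for which the equilibrium levels need not be unique.

\begin{thebibliography}{99}

\bibitem{AR} H.~Ackermann and H.~R\"oglin. On the convergence time of the
best response dynamics in player-specific congestion games.
arXiv:0805.1130, 2008.

\bibitem{BBV} T.~Bergstrom, L.~Blume and H.~Varian. On the private
provision of public goods. \emph{Journal of Public Economics} 29, 1986.

\bibitem{BGSS} F.~Brandt, M.~Greger, E.~Segal-Halevi and W.~Suksompong.
Coordinating charitable donations. arXiv:2305.10286.

\bibitem{BPS} O.~Brun, B.~Prabhu and T.~Seregina. On the convergence of
the best-response algorithm in routing games. \emph{ValueTools}, 2013.
hal-00862298.

\bibitem{BGK} J.~Bulow, J.~Geanakoplos and P.~Klemperer. Multimarket
oligopoly: strategic substitutes and complements. \emph{Journal of
Political Economy} 93, 1985.

\bibitem{DM} M.~Dindo\v{s} and C.~Mezzetti. Better-reply dynamics and
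global convergence to Nash equilibrium in aggregative games.
\emph{Games and Economic Behavior} 54, 2006.

\bibitem{Ghosh} A.~Ghosh. Continuous best-response dynamics in concave
games. arXiv:2612.39751, 2026.

\bibitem{Hajek} B.~Hajek. Performance of global load balancing by local
adjustment. \emph{IEEE Transactions on Information Theory} 36, 1990.

\bibitem{Mil96} I.~Milchtaich. Congestion games with player-specific
payoff functions. \emph{Games and Economic Behavior} 13, 1996.

\bibitem{Mil00} I.~Milchtaich. Generic uniqueness of equilibrium in
large crowding games. \emph{Mathematics of Operations Research} 25,
2000.

\bibitem{MD} W.~Misiak and M.~Dziubi\'nski. Convergence rates of
random-order best-response dynamics in public good games on networks.
arXiv:2602.15986, 2026.

\bibitem{ORS} A.~Orda, R.~Rom and N.~Shimkin. Competitive routing in
multiuser communication networks. \emph{IEEE/ACM Transactions on
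Networking} 1, 1993.

\bibitem{Tan} J.~Tan. The networked common goods game. arXiv:1004.1578,
2010.

\bibitem{Young} H.~P.~Young. The evolution of conventions.
\emph{Econometrica} 61, 1993.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:strict}}

Fix the graph, budgets and functions $g_{ij}$ of a strict game, and let
the ground levels $\alpha$ vary. By Corollary~\ref{cor:unique} there is
a unique equilibrium $x^*(\alpha)$. The map $\alpha\mapsto x^*(\alpha)$
has a closed graph and takes values in a compact set, so it is
continuous. The same holds for the game formed by any nonempty subset of
the agents. In this appendix, distances between states are measured in
the maximum norm.

\medskip
\noindent\underline{Claim.} \emph{For all $W,\epsilon>0$ there is
$\gamma>0$ with the following property. Let $\alpha\in[0,W]^P$, and let
$x$ be within $\gamma$ of $x^*=x^*(\alpha)$. Then there are finite
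best-response paths from $x$ that stay in the open $\epsilon$-ball
around $x^*$ and end arbitrarily close to $x^*$.}

\begin{proof}
We use induction on $m$. For $m=1$, take $\gamma=\epsilon/2$. Let
$m\ge2$ and $W'=W+\sum_jb_j$. By induction, choose
$\gamma_1\in(0,\epsilon/4]$ such that $2\gamma_1$ satisfies the claim,
with parameters $W'$ and $\epsilon/2$, for the game formed by each
proper group.

Freeze a proper group $F$ at a state $y$. The other agents then face the
ground levels $\alpha+\sum_{j\in F}x_j^*+d_F(y)$, which lie in
$[0,W']^P$. If $d_F(y)=0$, their equilibrium is the restriction of
$x^*$. By uniform continuity there is $\gamma_2>0$, independent of
$\alpha$ and $F$, such that their equilibrium is within $\gamma_1$ of
that restriction whenever $\|d_F(y)\|\le\gamma_2$. Set
$\gamma=\min\{\gamma_1,\gamma_2/n\}$.

Call a finite best-response path from $x$ \emph{admissible} if it stays
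in the open $\epsilon$-ball around $x^*$. Let $Y$ consist of the limits
of endpoints of admissible paths that lie at distance at most $\gamma_1$
from $x^*$. This set is compact and contains $x$. We verify the
hypothesis of Lemma~\ref{lem:min}.

A minimal pair $(y,F)$ satisfies
$\|d_F(y)\|\le\|d_{\{j\}}(x)\|\le n\gamma\le\gamma_2$, where $j$ is any
agent. So the unique $F$-completion $y'$ of $y$ is within $\gamma_1$ of
$x^*$, and within $2\gamma_1$ of $y$. By the choice of $\gamma_1$, there
are paths from $y$, moving only agents outside $F$, that stay within
$\epsilon/2$ of $y'$ and end arbitrarily close to $y'$. They stay within
$3\epsilon/4$ of $x^*$.

By continuity, each of these finite sequences of moves can be appended
to an admissible path that ends close enough to $y$. The result is
admissible, and its endpoint changes by as little as we wish. Hence
$y'\in Y$. Lemma~\ref{lem:min} now shows that $Y$ contains an
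equilibrium, which must be $x^*$.
\end{proof}

To finish the proof of the theorem, take $W>\max_i\alpha_i$ and let
$\gamma^{(k)}$ be given by the claim for $\epsilon=1/k$. By
Theorem~\ref{thm:reach}, finitely many best responses lead from the
initial state to within $\gamma^{(1)}$ of $x^*$. For $k=1,2,\dots$ in
turn, use the claim to move from within $\gamma^{(k)}$ to within
$\gamma^{(k+1)}$ of $x^*$, while staying within $1/k$ of it. The
concatenated sequence converges to $x^*$. If it is finite, it ends at
$x^*$ and can be continued arbitrarily. \qed

\end{document}
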